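# The Price of Not Knowing Whether Less Is More: An Exact Trade-off between Binary and Ordinal Feedback in Ranking Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordinal paired comparisons record both the direction and the strength of a preference. Xu, Zhang and Wang (2025) showed that the counting algorithm recovers a ranking faster when the strength is discarded. In their model, strong and weak responses are equally reliable. We determine how far their guarantee can be extended to the larger model in which stronger responses are at least as reliable as weaker ones. Suppose that a rule keeps a fraction $\alpha\in[1/2,1]$ of the optimal error exponent throughout their model. We prove that the largest fraction it can guarantee in the larger model is exactly
$$1-2^{\,1-1/\alpha}.$$
The curve is the same for every number $K\ge2$ of ordinal levels and every observation probability, and it is attained by binary counting with a veto. It also governs the ranking of any fixed number of items, relative to optimally weighted counting. As a consequence, the better of binary and ordinal counting cannot be selected from the data without loss: the best attainable fraction of the better exponent tends to $1/2$ as $K$ grows. Within the original model, binarization multiplies the exponent by at most $(K+1)/2$, and this constant is sharp.

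## 1 Introduction

Surveys, sports results and human evaluations of language models often report how strongly one item is preferred to another. An analyst who wants to rank the items must decide how much weight these strengths deserve. The two simplest choices are to add up the ordinal responses or to add up only their signs.

The literature supports both choices. One line of work treats a strong response as stronger evidence. It includes the adjacent-categories model of Agresti (1992) and recent work on reward modeling with ordinal feedback (Liu et al., 2024; Afsharrad et al., 2026). In the other direction, Zhang et al. (2018) proved the sign test minimax for heterogeneous paired data. Xu et al. (2025) introduced an ordinal extension of the Bradley–Terry–Luce (BTL) model in which binary counting has a strictly better error exponent than ordinal counting. Their supplement also gives a distribution outside that model on which ordinal counting does better.

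A related line of research concerns weighted voting. Log-odds weights are optimal (Nitzan and Paroush, 1982), and simple majority has the optimal exponent only when all voters are equally accurate (Gao et al., 2016). The weights can be learned from other questions (Berend and Kontorovich, 2013; Gao et al., 2016). Without such side information, Chen et al. (2016) studied how the sample complexity of top-$k$ ranking, relative to an algorithm that knows the instance, grows with the number of items.

The natural improvement of the result of Xu et al. (2025) would be a rule that matches binary counting in their model and exploits the strengths when they are informative. An example shows the difficulty. On a scale with four levels, 55 users slightly prefer item 1, 40 slightly prefer item 2, and 5 prefer item 2 at the top level. The binary count is $+10$ and the ordinal count is $-5$. Perhaps all responses are equally reliable and the five strong ones are bad luck. Perhaps the weak responses are nearly coin flips and their margin is bad luck. A rule must take a side, and it then errs under the other explanation. We find the exact cost of this ambiguity. Our contributions are the following.

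1. We prove that a rule keeping a fraction $\alpha\ge1/2$ of the optimal exponent in the model of Xu et al. (2025) keeps at most $1-2^{1-1/\alpha}$ of it, in the worst case, when reliability may increase with strength (Theorem 1). With complete observations, a rule that is fully efficient in their model cannot improve on binary counting at any distribution of the larger model (Theorem 3).
2. We construct a rule that attains this curve at all signal strengths simultaneously (Theorem 2). The upper and lower bounds both extend to $n$ items (Theorem 4).
3. We find the largest possible gain from binarization, and show that fixed-score counts and maximum likelihood miss the optimal worst-case fraction $1/2$ (Theorem 5). We also bound what any data-driven choice between the two counts can achieve (Theorem 6).

Measuring a rule by its worst-case fraction of the optimal exponent is the competitive minimax criterion of Feder and Merhav (2002). The reduction of such questions to the disjointness of divergence balls goes back to Hoeffding (1965); see also Tuncel (2005). Trading performance under a working model against worst-case performance is an idea of Hodges and Lehmann (1952) and Bickel (1984), and Gastwirth (1966) studied maximin efficiency against local alternatives. To our knowledge, the trade-off curve and the inequalities that establish it are new.

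Section 2 sets up the model and the veto rule. Section 3 gives the trade-off for two items and for $n$ items, Section 4 examines existing rules, and Section 5 concludes. The proofs are in the supplementary materials.

**Notation and Definitions.** Let $[K]=\{1,\dots,K\}$ and $\Omega=\{-K,\dots,K\}$, and let $\mathbf 1$ be the all-ones vector. We write $D(Q\|P)$ for the Kullback–Leibler divergence, and $d(x\|y)$ for the divergence between Bernoulli laws with means $x$ and $y$. The reflection of a law $P$ on $\Omega$ is $\bar P(y)=P(-y)$. For $|s|\le1$, put
$$f(s)=d\Big(\frac{1+s}2\Big\|\frac12\Big)=\sup_{x\in\mathbb R}\{xs-\log\cosh x\}=\sum_{j\ge1}\frac{s^{2j}}{2j(2j-1)}.$$
Since $f(1)=\log 2<0.7$, the series gives
$$\frac{s^2}2\le f(s)\le\frac{s^2}2+\frac{s^4}5,\qquad f(s)\le|s|.\tag{1}$$

## 2 Proposed Method

### 2.1 Graded Comparison Model

Fix $K\ge2$ and an observation probability $p\in(0,1]$. A comparison of items 1 and 2 takes a value in $\Omega$. Positive values favor item 1, and $0$ means that the comparison is missing. For a probability vector $\pi$ on $[K]$ with positive entries and $w\in\mathbb R^K$, define
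$$P_{\pi,w}(0)=1-p,\qquad P_{\pi,w}(\pm k)=p\,\pi_k\,\frac{e^{\pm w_k}}{2\cosh w_k},\quad k\in[K].$$
Here $\pi_k$ is the frequency of level $k$, and $|w_k|$ measures its reliability.

**Definition 1.** The *graded* class $\mathcal G_+$ consists of the laws $P_{\pi,w}$ with $0<w_1\le\dots\le w_K$. The *flat* class $\mathcal F_+$ consists of those with $w_k=a$ for all $k$, and the *adjacent-categories* class $\mathcal A_+$ of those with $w_k=ka$, for some $a>0$. Their reflections form $\mathcal G_-,\mathcal F_-,\mathcal A_-$. We write $\mathcal G=\mathcal G_+\cup\mathcal G_-$, and similarly $\mathcal F$ and $\mathcal A$.

The class $\mathcal F$ is the model of Xu et al. (2025). With their link function $\phi$, pattern function $\psi_\gamma$ and preference difference $\gamma$, one has $a=\phi(\gamma)$ and $\pi_k\propto e^{\psi_\gamma(k)}$. The class $\mathcal A$ is the model of Agresti (1992) with $2K+1$ categories, conditioned on no tie. The class $\mathcal G$ contains both, and requires only that stronger responses be no less reliable.

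### 2.2 Efficiency of a Ranking Rule

A *rule* $\delta$ maps $L$ independent comparisons $y^{(1)},\dots,y^{(L)}$ to a decision in $\{+1,-1,0\}$, for each $L$. It may be randomized and may depend on $K$ and $p$. The correct decision is $+1$ on $\mathcal G_+$ and $-1$ on $\mathcal G_-$, and any other decision is an error. The error exponent is
$$E_\delta(P)=\liminf_{L\to\infty}-\frac1L\log P^L(\delta\text{ errs}).$$
The *count with scores* $\sigma_1,\dots,\sigma_K>0$ returns the sign of $\sum_l\operatorname{sign}(y^{(l)})\sigma_{|y^{(l)}|}$, where missing comparisons contribute zero. Binary counting has $\sigma_k=1$ and ordinal counting has $\sigma_k=k$. We denote their exponents by $I_{\rm bin}(P)$ and $I_{\rm ord}(P)$. The following benchmark is classical (Chernoff, 1952).

**Lemma 1.** *For $P=P_{\pi,w}\in\mathcal G$, let*
$$C(P)=-\log\sum_{y\in\Omega}\sqrt{P(y)P(-y)}=-\log\Big(1-p+p\sum_{k=1}^K\frac{\pi_k}{\cosh w_k}\Big).$$
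*The count with scores $|w_k|$ has exponent $C(P)$ at $P$. No rule has a larger exponent at both $P$ and $\bar P$.*

For a class $\mathcal C\in\{\mathcal F,\mathcal A,\mathcal G\}$, we therefore define the *efficiency*
$$\operatorname{eff}(\delta;\mathcal C)=\inf_{P\in\mathcal C}\frac{E_\delta(P)}{C(P)}\in[0,1].$$
Binary counting has efficiency one on $\mathcal F$, and ordinal counting has efficiency one on $\mathcal A$. Efficiency $1/2$ corresponds to needing twice as many comparisons to reach the same very small error probability.

### 2.3 Binary Counting with a Veto

For a law $Q$ on $\Omega$, define the mass and the bias of level $k\in[K]$ by
$$\rho_k=Q(k)+Q(-k),\qquad s_k=\frac{Q(k)-Q(-k)}{\rho_k},$$
with $s_k=0$ if $\rho_k=0$. For $0<c\le h<1$ and $w\in\mathbb R^K$, let $\Lambda_c(x)=\log(1-c+c\cosh x)$ and
$$J_h(Q;c,w)=\sum_{k=1}^K\rho_k\big\{w_ks_k-\Lambda_c(w_k)-f(s_k)\big\}-d(h\|c).\tag{2}$$
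Given a target $\alpha\in[1/2,1)$, set
$$\eta=1-\alpha,\qquad \kappa=\eta/\alpha,\qquad b=2^{-\kappa}.\tag{3}$$
Let $\mathcal W=\{w:0\le w_1\le\dots\le w_K\}$, and let $\widehat Q$ be the empirical law of the comparisons. The evidence in each direction is
$$V_\pm=\sup_{0<c\le b,\ w\in\mathcal W}J_b(\widehat Q;c,\pm w).$$

**Definition 2 (Veto Rule).** The rule $\delta_\alpha$ returns $+1$ if $V_+>0$, returns $-1$ if $V_->0$, and otherwise follows binary counting. The rule $\delta_1$ is binary counting itself.

Lemma A6 shows that $V_+$ and $V_-$ are never both positive, so the rule is well defined. It uses no knowledge of $p$, $\pi$ or $w$. For fixed $c$, the maximization over $w$ is a concave problem solved by isotonic regression of the biases (Barlow and Brunk, 1972). Only a one-dimensional search over $c$ remains.

## 3 Can One Rule Be Efficient in Both Models?

The answer is described by the function
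$$\beta^\star(\alpha)=1-2^{\,1-1/\alpha},\qquad \alpha\in[1/2,1].$$

| $\alpha$ | 1 | 0.9 | 0.75 | 2/3 | 0.6 | 0.5 |
|---|---|---|---|---|---|---|
| $\beta^\star(\alpha)$ | 0 | 0.074 | 0.206 | 0.293 | 0.370 | 0.5 |

### 3.1 Two-Item Ranking Problem

**Theorem 1 (Lower Bound).** *Let $K\ge2$, $p\in(0,1]$ and $\alpha\in[1/2,1]$. Every rule with $\operatorname{eff}(\delta;\mathcal F)\ge\alpha$ satisfies*
$$\operatorname{eff}(\delta;\mathcal G)\le\beta^\star(\alpha).$$
*In particular, no rule has efficiency above $1/2$ on $\mathcal G$.*

The proof makes the example of Section 1 precise. It uses samples in which weak responses lean slightly toward item 1 while a few strong responses all favor item 2. Under the flat model with a weak signal, each of these strong responses has its observed sign with probability about $1/2$. This is the source of the base $2$ in $\beta^\star$.

The curve is not the one a Gaussian approximation would suggest. Linear statistics for two orthogonal Gaussian alternatives trade their efficiencies along the line $\alpha+\beta=1$, whereas $\beta^\star(\alpha)<1-\alpha$ for $1/2<\alpha<1$.

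**Theorem 2 (Attainment).** *Let $\alpha\in[1/2,1)$. For all $K\ge2$, $p\in(0,1]$ and $L\ge1$,*
$$P^L(\delta_\alpha\text{ errs})\le\begin{cases}(L+1)^{2K}\exp\{-L\,\alpha\,C(P)\},&P\in\mathcal F,\\[2pt] (L+1)^{2K}\exp\{-L\,\beta^\star(\alpha)\,C(P)\},&P\in\mathcal G.\end{cases}$$
*Consequently, for every $\alpha\in[1/2,1]$,*
$$\max\big\{\operatorname{eff}(\delta;\mathcal G):\operatorname{eff}(\delta;\mathcal F)\ge\alpha\big\}=1-2^{\,1-1/\alpha}.$$

The lower bound uses only two levels and distributions with small $C(P)$. Theorem 2 shows that more levels, stronger signals and missing data create no further obstruction. In particular, $\delta_{1/2}$ obtains half of the optimal exponent at every graded distribution.

Theorem 1 concerns the worst graded distribution. One might still hope to keep full efficiency on $\mathcal F$ while gaining at some other distributions. With complete observations, this too is impossible.

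**Theorem 3 (Pointwise Bound).** *Let $p=1$ and $\operatorname{eff}(\delta;\mathcal F)\ge\alpha>0$. For $P\in\mathcal G$, let $q$ be the probability that a response has the correct sign. Then*
$$E_\delta(P)\le d(\alpha/2\,\|\,q).$$
*In particular, if $\alpha=1$, then $E_\delta(P)\le I_{\rm bin}(P)$ for every $P\in\mathcal G$.*

The bound depends on $P$ only through the binarized data. Consider the example in the supplement of Xu et al. (2025), which has probabilities $0.05,0.15,0.35,0.45$ at $-2,-1,1,2$. It is graded, with $I_{\rm bin}\approx0.223$, $I_{\rm ord}\approx0.273$ and $C\approx0.277$. A rule that matches binary counting on $\mathcal F$ is limited to $I_{\rm bin}$ here, although the distribution is fixed and its departure from $\mathcal F$ is eventually evident in a typical sample. The reason is that errors arise from atypical samples, and these can also be explained by a flat law with the opposite ranking.

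### 3.2 Multiple-Item Ranking Problem

Let $\theta\in\mathbb R^n$ have distinct entries, and put $\gamma_{ij}=\theta_i-\theta_j$. Let $\phi$ be odd and strictly increasing, let $\psi_\gamma(k)$ be finite and even in each argument, and let $0<\lambda_1\le\dots\le\lambda_K$. In a *graded instance*, each pair is compared $L$ times and all comparisons are independent. A comparison is missing with probability $1-p$, and otherwise
$$\mathbb P(y_{ij}^{(l)}=k)\propto\exp\big\{\lambda_{|k|}\,\phi(\operatorname{sign}(k)\gamma_{ij})+\psi_{\gamma_{ij}}(k)\big\},\qquad k\in\Omega\setminus\{0\}.$$
A *flat instance* has $\lambda=\mathbf 1$, which is the comparison graph of Xu et al. (2025). In either case, the law $P_{ij}$ of $y_{ij}^{(l)}$ belongs to $\mathcal G$.

Let $\tau$ be the proportion of pairs that a ranking procedure misorders or ties. The exponent of the procedure is $\liminf_L-L^{-1}\log\mathbb E\tau$. The *win-count ranking* applies a two-item rule to each pair and sorts the items by their numbers of wins. It has $\tau=0$ exactly when every pairwise decision is correct. By Lemma 1, its exponent with the correct scores $\lambda$ is
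$$C_{\min}=\min_{i<j}C(P_{ij}).$$
On flat instances, this is the exponent of the binarized counting algorithm of Xu et al. (2025).

**Theorem 4.** *Fix $n\ge2$, $K\ge2$, $p\in(0,1]$ and $\alpha\in[1/2,1]$.*

1. *The win-count ranking based on $\delta_\alpha$ has exponent at least $\alpha C_{\min}$ on every flat instance, and at least $\beta^\star(\alpha)C_{\min}$ on every graded instance.*
2. *Fix a continuous unbounded link $\phi$, and let $\beta>\beta^\star(\alpha)$. No ranking procedure has exponent at least $\alpha C_{\min}$ on all flat instances with link $\phi$ and at least $\beta C_{\min}$ on all graded instances with link $\phi$.*

Part 2 covers the BTL and Thurstone–Mosteller links. It applies to procedures that know the link, use indirect comparisons, and pool all pairs to estimate the common vector $\lambda$.

## 4 Efficiency Analysis of Existing Rules

We now compare standard rules with the curve. Let $\delta_{\rm ML}$ choose between $\mathcal G_+$ and $\mathcal G_-$ according to which has the larger supremum of the likelihood.

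**Theorem 5.** *Let $K\ge2$.*

1. *For every $p$ and every $P\in\mathcal F$,*
$$I_{\rm bin}(P)\le\frac{K+1}{2}\,I_{\rm ord}(P).$$
*If $p=1$, then for every fixed $\pi$ the ratio $I_{\rm bin}/I_{\rm ord}$ at $P_{\pi,a\mathbf 1}$ tends to $(K+1)/2$ as $a\to\infty$.*
2. *For every $p$, every count with fixed positive scores has efficiency zero on $\mathcal G$.*
3. *If $p=1$, then $\operatorname{eff}(\delta_{\rm ML};\mathcal G)\le\operatorname{eff}(\delta_{\rm ML};\mathcal F)\le0.46$.*

Part 1 and Lemma 1 give the limit of improvement inside the flat model. For $p=1$, the normal approximations in Theorem 3 of Xu et al. (2025) suggest the gain $1+\cosh^2(a)/\mathrm{SNR}$, where SNR is the signal-to-noise ratio of $\pi$. This is unbounded in $a$, while the true gain in exponent is at most $(K+1)/2$. Parts 2 and 3 show that neither rescoring the levels nor fitting the graded model can replace the veto rule.

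A more modest goal is to compete only with the two counting rules, and only in the two models where they are optimal. Define
$$\xi_K=\sup_\delta\ \inf_{P\in\mathcal F\cup\mathcal A}\frac{E_\delta(P)}{\max\{I_{\rm bin}(P),I_{\rm ord}(P)\}}.$$

**Theorem 6 (Choosing between the Two Counts).** *Fix $p\in(0,1]$, $\alpha\in[1/2,1]$ and $\beta>\beta^\star(\alpha)$. For all sufficiently large $K$, no rule satisfies both $\operatorname{eff}(\delta;\mathcal F)\ge\alpha$ and $\operatorname{eff}(\delta;\mathcal A)\ge\beta$. Moreover, $\xi_K\ge1/2$ for all $K$, and $\xi_K\to1/2$. If $p=1$, then for every $K\ge2$,*
$$\xi_K\le\frac{2(K+1)}{3K+1}.$$

Thus two parametric models already force the whole curve as $K$ grows. For short scales the loss is still substantial: with $p=1$, we have $\xi_2\le6/7$ and $\xi_5\le3/4$. These bounds cover any pretest or cross-validation scheme that decides from the same comparisons whether to binarize.

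## 5 Summary

In the model of Xu et al. (2025), binary counting has the optimal exponent and improves on ordinal counting by a factor of at most $(K+1)/2$. Protection against unequal reliabilities must be paid for out of this optimality. The exact trade-off is $\beta^\star(\alpha)=1-2^{1-1/\alpha}$, and binary counting with a veto attains it.

These results concern exponents as $L\to\infty$ with $n$ and $K$ fixed. For $n$ items, the benchmark is optimally weighted counting. The lower bound remains valid against any larger benchmark, but we do not claim attainment there. The exact value of $\xi_K$ for finite $K$ is also left open.

# Supplementary Materials

Whenever $\alpha\in[1/2,1)$, the constants $\eta,\kappa,b$ are those in (3). They satisfy
$$0<\eta\le\tfrac12\le b<1,\qquad 0<\kappa\le2\eta\le1,\qquad 1-b=\beta^\star(\alpha).$$
Lemmas A1–A6 are stated and proved in Section A.3.

## A.1 Additional Discussions

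**Ties.** The veto rule does not depend on $p$. Ties can therefore be recorded as $0$, and Theorem 2 holds with an unknown tie probability.

**Unordered reliabilities.** For large $\alpha$, the ordering of the reliabilities is unnecessary.

**Theorem A1.** *Let $\alpha\ge5/6$. Theorems 1 and 2 remain true if $\mathcal G_+$ is enlarged to all $P_{\pi,w}$ with $w\in(0,\infty)^K$, its reflection $\mathcal G_-$ is enlarged accordingly, and $\mathcal W$ is replaced by $[0,\infty)^K$ in the veto rule.*

## A.2 Proof of Theorems

**Proof of Theorem 1.** Suppose that $\beta=\operatorname{eff}(\delta;\mathcal G)>\beta^\star(\alpha)$. Take $Q$, $P\in\mathcal F_+$ and $P'\in\mathcal G_-$ from Lemma A2. Then
$$E_\delta(P)\ge\alpha C(P)>D(Q\|P),\qquad E_\delta(P')\ge\beta C(P')>D(Q\|P').$$
Every decision is an error under $P$ or under $P'$, so this contradicts Lemma A1. If $\operatorname{eff}(\delta;\mathcal G)>1/2$, then $\operatorname{eff}(\delta;\mathcal F)>1/2$ because $\mathcal F\subset\mathcal G$. The case $\alpha=1/2$ rules this out. ∎

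**Proof of Theorem 2.** Reflecting the data reverses the decision of $\delta_\alpha$, so it suffices to treat $P\in\mathcal G_+$.

*Step 1. Graded laws.* Suppose that $D(\widehat Q\|P)<(1-b)C(P)$. Lemma A3 with $h=b$ gives $V_+>0$, so the rule returns $+1$.

*Step 2. Flat laws.* Let $P=P_{\pi,a\mathbf 1}$, and suppose that $D(\widehat Q\|P)<\alpha C(P)$. Lemma A3 with $h=\eta$ gives $J_\eta(\widehat Q;c,a\mathbf 1)>0$ for some $c\in(0,\eta]$. By Lemma A6(1), $V_-\le0$. Also, (2) gives $a\sum_k\rho_ks_k\ge J_\eta(\widehat Q;c,a\mathbf 1)>0$, so the binary count is positive. The rule therefore returns $+1$.

*Step 3. Counting empirical laws.* There are at most $(L+1)^{2K}$ possible values $Q$ of $\widehat Q$. Each has probability at most $e^{-LD(Q\|P)}$ (Cover and Thomas, 2006, Section 11.1). Steps 1 and 2 now give the two error bounds. The last assertion follows from Theorem 1, together with Lemma 1 when $\alpha=1$. ∎

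**Proof of Theorem 3.** By symmetry, let $P\in\mathcal G_+$. Fix $s\in(0,\alpha/2)$. Define $Q(y)=sP(y)/q$ for $y>0$ and $Q(y)=(1-s)P(y)/(1-q)$ for $y<0$. Then $D(Q\|P)=d(s\|q)$.

Let $P'_a=P_{\pi,-a\mathbf 1}\in\mathcal F_-$ with $\pi$ uniform. As $a\to\infty$,
$$D(Q\|P'_a)=2sa+O(1),\qquad C(P'_a)=a+O(1).$$
Hence $E_\delta(P'_a)\ge\alpha C(P'_a)>D(Q\|P'_a)$ for large $a$. Lemma A1 forces $E_\delta(P)\le d(s\|q)$, and we let $s\uparrow\alpha/2$. Finally, $I_{\rm bin}(P)=d(1/2\|q)$ is the usual binomial tail exponent. ∎

**Proof of Theorem 4.** Since $\binom n2^{-1}\mathbb I(\tau>0)\le\tau\le\mathbb I(\tau>0)$, the exponent of a procedure is that of $\mathbb P(\tau>0)$. Part 1 follows from a union bound over pairs and Theorem 2, or Lemma 1 if $\alpha=1$. We prove part 2.

*Step 1. Two instances.* Take $Q$, $P=P_{\pi,a\mathbf 1}$ and $P'=P_{\pi',-w'}$ from Lemma A2, and let $\gamma=\phi^{-1}(a)>0$. For $M>2\gamma$, define
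$$\theta=(\gamma,0,M,2M,\dots,(n-2)M),\qquad \lambda=\mathbf 1,$$
$$\theta'=(0,\gamma,M,2M,\dots,(n-2)M),\qquad \lambda'=w'/a.$$
Only the pair $\{1,2\}$ is at distance $\gamma$. Choose the two pattern functions so that the level frequencies are $\pi$ and $\pi'$, respectively, at distance $\gamma$, and uniform at every other distance. The first instance is flat with $P_{12}=P$. The second is graded with $P'_{12}=P'$.

*Step 2. The other pairs.* The two instances order each pair $e\ne\{1,2\}$ in the same way. Let $Q_e$ put mass $1-p$ at $0$ and mass $p/K$ at each response of the correct sign. As $M\to\infty$, both $P_e$ and $P'_e$ converge to $Q_e$. Hence $D(Q_e\|P_e)$ and $D(Q_e\|P'_e)$ tend to zero. Moreover, $C(P_e)$ and $C(P'_e)$ tend to $-\log(1-p)\in(0,\infty]$, which exceeds $C(P)$ and $C(P')$.

*Step 3. Change of measure.* For large $M$, the two benchmarks $C_{\min}$ are therefore $C(P)$ and $C(P')$. With $Q_{12}=Q$, we also have
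$$\sum_eD(Q_e\|P_e)<\alpha C(P),\qquad\sum_eD(Q_e\|P'_e)<\beta C(P').$$
No output is the correct ranking for both instances. Lemma A1, applied to the product laws over all pairs, completes the proof. ∎

**Proof of Theorem 5.** *Part 1.* Let $P=P_{\pi,a\mathbf 1}$ with $a>0$. By Cramér's theorem, $I_{\rm ord}(P)=-\inf_t\log\mathbb E_Pe^{-tY}$, that is,
$$I_{\rm ord}(P)=-\inf_{t\in\mathbb R}\log\Big(1-p+p\sum_k\pi_k\frac{\cosh(a-tk)}{\cosh a}\Big).$$
Put $\zeta=(K-1)/(K+1)$ and $H(x)=\log(1-p+p\cosh x/\cosh a)$. The function $H$ is convex, with $H(0)=-C(P)$ and $H(a)=0$. The choice $t=2a/(K+1)$ gives $|a-tk|\le\zeta a$ for all $k\in[K]$. Therefore
$$I_{\rm ord}(P)\ge-H(\zeta a)\ge(1-\zeta)C(P)=\frac{2}{K+1}I_{\rm bin}(P).$$
Conversely, $K(a-t)+(tK-a)=(K-1)a$, so $\max\{|a-t|,|a-tK|\}\ge\zeta a$ for every $t$. When $p=1$, this gives
$$I_{\rm ord}(P)\le\log\frac{\cosh a}{\min(\pi_1,\pi_K)\cosh(\zeta a)}=(1-\zeta)a+O(1),$$
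while $I_{\rm bin}(P)=a+O(1)$.

*Part 2.* For small $\varepsilon>0$, let $\pi_K=\varepsilon$ and $\pi_k=(1-\varepsilon)/(K-1)$ for $k<K$. Let
$$P=P_{\pi,(\varepsilon,\dots,\varepsilon,1)},\qquad Q=P_{\pi,(-B\varepsilon,\dots,-B\varepsilon,1)}.$$
If the constant $B$ is large enough in terms of the scores, the mean score under $Q$ is negative for all small $\varepsilon$. The count then returns $-1$ with $Q^L$-probability tending to one. Lemma A1 bounds its exponent at $P$ by $D(Q\|P)=O(\varepsilon^2)$. On the other hand, $C(P)\ge p\varepsilon(1-1/\cosh1)$.

*Part 3.* Consider a sample with proportion $1-t$ at $+1$ and proportion $t\in(0,1/2)$ at $-K$. Up to a term common to both classes, the log-likelihood per comparison, maximized over $\pi$, is
$$(1-t)(w_1-\log\cosh w_1)+t(-w_K-\log\cosh w_K).$$
On $\mathcal G_+$ it is best to take $w_K=w_1$, and the supremum is $f(1-2t)$. On $\mathcal G_-$ the supremum is $t\log2$, approached as $w_1\uparrow0$ and $w_K\downarrow-\infty$.

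At $t=0.23$ we have $f(0.54)<0.154<0.159<0.23\log2$. Thus, under the law $Q$ with $Q(1)=0.77$ and $Q(-K)=0.23$, the rule returns $-1$ with probability tending to one. For $P_a=P_{\pi,a\mathbf 1}$ with $\pi$ uniform, Lemma A1 gives
$$E_{\delta_{\rm ML}}(P_a)\le D(Q\|P_a)=0.46a+O(1).$$
Since $C(P_a)=a+O(1)$, the claim follows as $a\to\infty$. ∎

**Proof of Theorem 6.** For large $K$, Lemma A2 provides $P'\in\mathcal A_-$, so the proof of Theorem 1 gives the first assertion. By Lemma 1, $\max\{I_{\rm bin},I_{\rm ord}\}=C$ on $\mathcal F\cup\mathcal A$. Theorem 2 then gives $\xi_K\ge1/2$, and the first assertion with $\alpha=1/2$ gives $\limsup_K\xi_K\le1/2$.

Now let $p=1$, and suppose that a rule has efficiency at least $\xi>0$ on both $\mathcal F$ and $\mathcal A$. Take $P\in\mathcal A_+$ with $P(y)\propto e^{ay}$ for $y\ne0$. As $a\to\infty$,
$$C(P)=Ka+O(1),\qquad-\log(1-q)=(K+1)a+O(1).$$
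Theorem 3 gives $\xi C(P)\le d(\xi/2\|q)$. Dividing by $a$ and passing to the limit yields $\xi K\le(1-\xi/2)(K+1)$, which is the stated bound. ∎

**Proof of Theorem A1.** Enlarging $\mathcal G$ preserves Theorem 1, and the case $\alpha=1$ needs nothing more. For $\alpha<1$, the ordering of the weights enters the proof of Theorem 2 only through Lemma A6(2). We reprove that statement for arbitrary $w,w'\in[0,\infty)^K$ when $\kappa\le1/5$.

Suppose that both functionals are positive. By Step 1 in the proof of Lemma A6, we may take $Q$ to be a two-level law as in Lemma A5. After a reflection, we may assume $T\le U$. By (1),
$$z^2\le2tT\le2tU\le2t(1-t)\le(1-t/2)^2.$$
Hence $z\le2^{-1/2}<b$ and $1-z\ge t/2$, so that $z^2/(1-z)\le4T$. Lemma A5(1) now gives $J_b(Q;c',-w')\le5\kappa T-U\le0$, a contradiction. ∎

## A.3 Proof of Lemmas

**Lemma A1.** *Let $Q,P,P'$ be laws on a finite set. Let $\mathcal E_L$ and $\mathcal E'_L$ be events determined by $L$ independent observations and independent auxiliary randomness. If $\limsup_LQ^L(\mathcal E_L)>0$, then*
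$$\liminf_{L\to\infty}-\frac1L\log P^L(\mathcal E_L)\le D(Q\|P).$$
*If $\mathcal E_L\cup\mathcal E'_L$ is the whole space for every $L$, then this inequality or its analogue for $(\mathcal E'_L,P')$ holds.*

**Proof.** We may assume that $D=D(Q\|P)$ is finite. For $\varepsilon>0$, the likelihood ratio $Q^L/P^L$ is at most $e^{L(D+\varepsilon)}$ with $Q^L$-probability tending to one. Hence
$$P^L(\mathcal E_L)\ge e^{-L(D+\varepsilon)}\{Q^L(\mathcal E_L)-o(1)\},$$
which proves the first claim. For the second, one of the two events has $Q^L$-probability at least $1/2$ for infinitely many $L$. ∎

**Proof of Lemma 1.** Let $P\in\mathcal G_+$, and let $X=\operatorname{sign}(Y)w_{|Y|}$ with $w_0=0$. Then $\mathbb E_Pe^{-X}=e^{-C(P)}$, so Markov's inequality bounds the error probability of the count by $e^{-LC(P)}$. The law $R(y)=e^{C(P)}\sqrt{P(y)P(-y)}$ satisfies $D(R\|P)=D(R\|\bar P)=C(P)$. Lemma A1 therefore shows that no rule exceeds $C(P)$ at both $P$ and $\bar P$. Any count has equal exponents at $P$ and $\bar P$, so its exponent is at most $C(P)$. ∎

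**Lemma A2.** *Let $p\in(0,1]$, $\alpha\in[1/2,1]$ and $\beta>\beta^\star(\alpha)$. For every $K\ge2$, there are a law $Q$ on $\Omega$, $P\in\mathcal F_+$ and $P'\in\mathcal G_-$ such that*
$$D(Q\|P)<\alpha C(P),\qquad D(Q\|P')<\beta C(P').\tag{A1}$$
*For all sufficiently large $K$, one can take $P'\in\mathcal A_-$.*

**Proof.** If $\alpha=1$, decrease it slightly while keeping $\beta>\beta^\star(\alpha)$. We may thus assume $\alpha<1$. Choose $x>\kappa\log2$ with $1-e^{-x}<\beta$. For small $\varepsilon>0$, put
$$u=\sqrt{2x\varepsilon},\qquad\nu=u/\eta,\qquad\varepsilon'=e^x\varepsilon.$$

*Step 1. A construction on the boundary.* Let all three laws have mass $1-p$ at $0$, with the following conditional probabilities given a nonzero response.

| | $\pm1$ | $+K$ | $-K$ |
|---|---|---|---|
| $Q$ | $(1-\varepsilon)(1\pm u)/2$ | $0$ | $\varepsilon$ |
| $P$ | $(1-\varepsilon)(1\pm\nu)/2$ | $\varepsilon(1+\nu)/2$ | $\varepsilon(1-\nu)/2$ |
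| $P'$ | $(1-\varepsilon')/2$ | $0$ | $\varepsilon'$ |

We define $C$ for these laws by the first formula in Lemma 1. As $\varepsilon\to0$,
$$\frac{D(Q\|P)}p=\varepsilon\log\frac2{1-\nu}+(1-\varepsilon)\,d\Big(\frac{1+u}2\Big\|\frac{1+\nu}2\Big)=\varepsilon\Big(\log2+\frac{x\alpha^2}{\eta^2}\Big)+o(\varepsilon),$$
$$C(P)=-\log\big(1-p+p\sqrt{1-\nu^2}\big)=\frac{p\varepsilon x}{\eta^2}+o(\varepsilon).$$
Thus $\alpha C(P)-D(Q\|P)=p\varepsilon(x/\kappa-\log2)+o(\varepsilon)$, which is positive for small $\varepsilon$. Similarly,
$$\frac{D(Q\|P')}p=d(\varepsilon\|\varepsilon')+(1-\varepsilon)f(u)=\varepsilon(e^x-1-x)+\varepsilon x+o(\varepsilon),$$
$$C(P')=-\log(1-p\varepsilon')=p\varepsilon e^x+o(\varepsilon).$$
Hence $D(Q\|P')/C(P')\to1-e^{-x}<\beta$. Fix $\varepsilon$ for which (A1) holds. This choice does not depend on $K$.

*Step 2. Moving into the classes.* Both $P$ and $P'$ are positive on the support of $Q$, and $C(P)$ and $C(P')$ are finite. The strict inequalities (A1) therefore survive small perturbations of $P$ and $P'$.

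The law $P'$ has reliability $0$ at level 1 and reliability $\infty$ at level $K$. By continuity, there are constants $0<\omega\le W<\infty$, independent of $K$, such that (A1) persists when these reliabilities are replaced by any $w'_1\in(0,\omega]$ and by $w'_K=W$, both favoring item 2. Complete $w'$ to a nondecreasing vector. Finally, give the intermediate levels sufficiently small positive frequencies, with bias $\nu$ under $P$ and bias $-\tanh w'_k$ under $P'$. Then $P\in\mathcal F_+$ and $P'\in\mathcal G_-$. If $K\ge W/\omega$, we may take $w'_k=kW/K$, so that $P'\in\mathcal A_-$. ∎

**Lemma A3.** *Let $P=P_{\pi,w}\in\mathcal G$ and $h\in(0,1)$. There is $c\in(0,h]$ such that, for every law $Q$ on $\Omega$,*
$$J_h(Q;c,w)\ge(1-h)C(P)-D(Q\|P).$$

**Proof.** Put $Z=e^{C(P)}\ge1$, $N=h+(1-h)Z$ and $c=h/N\le h$. Direct calculation gives
$$1-c+cZ=Z/N,\qquad d(h\|c)=\log N-(1-h)\log Z.$$
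Let $R_0=Z(1-p)$ and $R_k=Zp\pi_k/\cosh w_k$ for $k\in[K]$, and set $w_0=0$ and $\rho_0=Q(0)$. Then $\sum_{k=0}^KR_k=1$ and $\sum_{k=0}^KR_k\cosh w_k=Z$. We may assume that $D(Q\|P)$ is finite, in which case
$$D(Q\|P)=\sum_{k=0}^K\rho_k\log\frac{\rho_k}{R_k}+\sum_{k=1}^K\rho_k\{f(s_k)-w_ks_k\}+\log Z.$$
Terms with $\rho_k=0$ are omitted. By Jensen's inequality,
$$\sum_{k=0}^K\rho_k\log\frac{R_k(1-c+c\cosh w_k)}{\rho_k}\le\log(1-c+cZ)=\log Z-\log N.$$
Combining these relations with (2) yields
$$J_h(Q;c,w)+D(Q\|P)\ge\log N-d(h\|c)=(1-h)\log Z.\qquad∎$$

**Lemma A4.** *For $v\in[0,1]$, $w\ge0$ and $c\in(0,b]$,*
$$wv-\Lambda_c(w)\le(1+\kappa)f(v)+v\log(b/c).$$

**Proof.** *Step 1. The case $c=b$.* Let $r=1+\kappa\in(1,2]$, so that $b=2^{1-r}$. For $x>0$, the map $r\mapsto\log\sinh(rx)$ is concave. Interpolating between $r=1$ and $r=2$ gives
$$\sinh(rx)\ge(2\cosh x)^{r-1}\sinh x.$$
Multiplying by $rb$ and integrating from $0$, we obtain
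$$1-b+b\cosh(rx)\ge(\cosh x)^r.$$
This is a form of a known inequality for powers of a sum (Jameson, 2014). It gives
$$wv-\Lambda_b(w)\le r\{(w/r)v-\log\cosh(w/r)\}\le rf(v).$$

*Step 2. General $c$.* Put $\ell=\log(b/c)\ge0$ and $\tilde w=\max(w-\ell,0)$. The function $e^{-x}(\cosh x-1)=(1-e^{-x})^2/2$ increases on $[0,\infty)$. Hence $c(\cosh w-1)\ge b(\cosh\tilde w-1)$, that is, $\Lambda_c(w)\ge\Lambda_b(\tilde w)$. Since $w\le\tilde w+\ell$, the claim follows from Step 1 applied to $\tilde w$. ∎

**Lemma A5.** *Let $Q(0)=0$. Suppose that one level has mass $1-t$ and bias $u>0$, and another has mass $t$ and bias $-v<0$, where $0<t<1$. Put*
$$z=tv,\qquad m=(1-t)u-z,\qquad T=tf(v),\qquad U=(1-t)f(u).$$

1. *If $z<b$, then for all $c\in(0,b]$ and $w\in[0,\infty)^K$,*
$$J_b(Q;c,-w)\le\kappa\Big(T+\frac{z^2}{1-z}\Big)-U.$$
2. *If $am-\eta\log\cosh a>U+T$ for some $a\ge0$, then $z<1/2$ and*
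$$\kappa\Big(T+\frac{z^2}{1-z}\Big)\le U.$$

**Proof.** *Part 1.* In (2), the level with positive bias contributes at most $-U$. By Lemma A4, the other level contributes at most $\kappa T+z\log(b/c)$. It remains to bound
$$z\log\frac bc-d(b\|c)=(b-z)\log\frac cb+(1-b)\log\frac{1-c}{1-b}.$$
The right side is maximized at $c=(b-z)/(1-z)$. At this point, $\log y\le y-1$ bounds it by
$$-\frac{(b-z)(1-b)z}{b(1-z)}+\frac{(1-b)z}{1-z}=\frac{1-b}{b}\cdot\frac{z^2}{1-z}.$$
Finally, $(1-b)/b=2^\kappa-1\le\kappa$ because $0<\kappa\le1$.

*Part 2.* The hypothesis forces $m>0$. Since $m+z=(1-t)u\le1-t\le1-z$, we get $z<1/2$. By (1),
$$T\le z,\qquad U\ge\frac{(m+z)^2}{2(1-t)}\ge\frac{(m+z)^2}{2(1-z)}.\tag{A2}$$

*Case 1: $(m+z)^2\ge4\eta z$.* By (A2) and $\kappa\le2\eta$,
$$U\ge\frac{\kappa z}{1-z}=\kappa\Big(z+\frac{z^2}{1-z}\Big)\ge\kappa\Big(T+\frac{z^2}{1-z}\Big).$$

*Case 2: $(m+z)^2<4\eta z$.* Then $m^2<4\eta z$. Also $m<\eta$, because $4mz\le(m+z)^2$. Together these give $m^4\le4\eta^2mz$. The hypothesis and the variational formula for $f$ imply $U+T<\eta f(m/\eta)$. By (1),
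$$\eta(U+T)\le\frac{m^2}2+\frac{m^4}{5\eta^2}\le\frac{m^2}2+mz.$$
Using $\eta\le1/2$ and (A2), we obtain
$$\eta\Big(U+T+\frac{z^2}{1-z}\Big)\le\frac{m^2}2+mz+\frac{z^2}{2(1-z)}\le\frac{(m+z)^2}{2(1-z)}\le U.$$
Subtracting $\eta U$ and dividing by $\alpha=1-\eta$ proves the claim. ∎

**Lemma A6.** *Let $Q$ be any law on $\Omega$. Suppose that $J_b(Q;c',-w')>0$ for some $c'\in(0,b]$ and $w'\in[0,\infty)^K$.*

1. *For all $c\in(0,\eta]$ and $a\ge0$, we have $J_\eta(Q;c,a\mathbf 1)\le0$.*
2. *If $w'\in\mathcal W$, then $J_b(Q;c,w)\le0$ for all $c\in(0,b]$ and $w\in\mathcal W$.*

**Proof.** Suppose that one of the claims fails. Then
$$J_h(Q;c,w)>0\quad\text{and}\quad J_b(Q;c',-w')>0,\tag{A3}$$
where either $h=\eta$ and $w=a\mathbf 1$, or $h=b$ and $w,w'\in\mathcal W$.

*Step 1. Reduction to two levels.* In each functional, the sum over levels in (2) is positive. Conditioning $Q$ on a nonzero response multiplies these sums by a factor of at least one, so we may assume $Q(0)=0$.

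With the biases held fixed, the pair of values in (A3) is a convex combination, with coefficients $\rho_k$, of $K$ fixed points in the plane. Move from this pair in the direction $(1,1)$ as far as possible within their convex hull. The point reached is a convex combination of at most two of the $K$ points, and both of its coordinates are positive. We may therefore assume that $Q$ charges at most two levels.

Since $w$ and $w'$ are nonnegative, the first inequality in (A3) requires a charged level with positive bias, and the second requires one with negative bias. Hence $Q$ has the form in Lemma A5.

*Step 2. Reduction to equal weights.* This step is needed only for claim 2. Reflecting $Q$ exchanges the roles of $(c,w)$ and $(c',w')$, so we may assume that the higher of the two levels has the negative bias. The function $x\mapsto-xv-\Lambda_c(x)$ decreases on $[0,\infty)$. Lowering the entry of $w$ at the higher level to its value $a$ at the lower level therefore does not decrease $J_b(Q;c,w)$. Thus $J_b(Q;c,a\mathbf 1)>0$.

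*Step 3. Contradiction.* In both cases we now have $h\ge\eta$ and
$$0<J_h(Q;c,a\mathbf 1)=am-\Lambda_c(a)-d(h\|c)-U-T.$$
Concavity of the logarithm gives
$$\Lambda_c(a)\ge(1-h)\log\frac{1-c}{1-h}+h\log\frac{c\cosh a}{h}=h\log\cosh a-d(h\|c).$$
Hence $am-\eta\log\cosh a>U+T$. By Lemma A5(2), we have $z<1/2\le b$ and $\kappa\{T+z^2/(1-z)\}\le U$. Lemma A5(1) then gives $J_b(Q;c',-w')\le0$, contradicting (A3). ∎
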